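# The price of ignorance in the inverse kinetic Ising model with non-stationary fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunn and Battistin found that ignoring the hidden units of a fully asymmetric kinetic Ising model leaves a non-systematic error in the inferred couplings. They asked how far non-stationary external fields can account for it. We determine the smallest mean squared error of any estimator of a coupling, at every coupling strength, in the limit of many units $N$. We assume Gaussian couplings, a fixed number of observed units, and order $N$ independent trials of fixed length from random initial states. The applied fields are bounded, i.i.d. over units, and follow finitely many protocols. With no applied field, the relative error has a positive floor, which at weak coupling agrees with the estimate of Dunn and Battistin. One spatially uniform pulse removes the floor: with amplitude $0<|h|\le1$, two observed units and $2\alpha N$ trials, the relative error is $O(1/(\alpha h^4))$. A lower bound for every experiment in this class shows that the fourth power cannot be improved.

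## 1 Introduction

Even in the largest neural recordings, a recorded cell receives nearly all of its input from cells that are not recorded. Two cells may then be correlated because one drives the other, or because they share unseen input. A standard setting in which to ask whether these cases can be told apart is the kinetic Ising model. Its spins $s_k(t)=\pm1$, $k=1,\dots,N$, are updated in parallel according to

$$p(s_k(t)\mid \mathbf s(t-1))=\frac{1+s_k(t)\tanh H_k(t)}2,\qquad H_k(t)=h_k(t)+\sum_lJ_{kl}s_l(t-1).\tag{1}$$

We take fully asymmetric couplings: the $J_{kl}$ are independent $\mathcal N(0,J_0^2/N)$ variables, with $J_0>0$.

When all units are observed, mean field theory recovers the couplings from equal-time and delayed correlations [2, 3]. Hidden units have been treated by approximate likelihood methods [4, 5], and their effect on measured interactions has been calculated [6]. Dunn and Battistin [1] studied what happens when they are ignored. The error splits into a rescaling $\Xi$, which can be corrected, and a non-systematic term $\Gamma$. For weak couplings and a small observed fraction, they estimated the relative variance of $\Gamma$ to be $J_0^4$, however long the recording. They closed by asking to what extent non-stationary external fields can account for the hidden population.

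The idea that a stimulus can separate a connection from common input goes back to Nykamp [7, 8], whose analysis is an expansion for weak couplings. Related ideas are identification through changes of variance [9], the use of broad optogenetic stimulation [10], and Huang's observation that a field on a hidden spin reduces the spurious coupling it induces [11]. For linear systems with non-Gaussian noise, Geiger et al. [12] prove generic identifiability when hidden units do not outnumber observed ones. Correlations in strongly coupled random networks have been derived, at the level of theoretical physics, by cavity and diagrammatic methods [13–16]. Wakhloo and Mizera [16] use them to extract couplings from the high-frequency limit, which is not available in the discrete-time model (1). These works do not determine the best error attainable from a given amount of data and stimulation.

In this paper we compute that error for the following experiments. Fix integers $P\ge2$ and $1\le t_0<T$, and a finite set of protocols $\nu$. Each unit has a field profile $h_k=(h_k^\nu(t))_{\nu,\,1\le t\le T}$. The profiles are i.i.d. with a fixed bounded law, are independent of $\mathbf J$, and like $\mathbf J$ are drawn once. A trial starts from a uniformly random state and follows (1) under one protocol. Units $1,\dots,P$ are recorded at times $t_0,\dots,T$. There are $L_\nu$ independent trials of protocol $\nu$, with $L_\nu/N\to\alpha_\nu\in(0,\infty)$. The smallest relative error for the coupling from unit 2 to unit 1 is

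$$R_N=\frac N{J_0^2}\,\mathbb E\big(J_{12}-\mathbb E[J_{12}\mid\text{data}]\big)^2 .$$

Its limit is expressed through mean field quantities. With $Dx$ the standard Gaussian measure, put

$$M(b,\Delta)=\int Dx\,\tanh(b+x\sqrt\Delta),\qquad A=\partial_bM .$$

Jensen's inequality gives $0<A\le1-M^2$. Call $c=(\nu,t)$ a *condition*, and write $c^\pm=(\nu,t\pm1)$. A typical unit has a random magnetization $m^c$, gain $a^c$ and variance $v^c=1-(m^c)^2$. At time zero $m^c=a^c=0$. At later times,

$$m^c=M(b^c,\Delta^{c^-}),\qquad a^c=A(b^c,\Delta^{c^-}),\qquad b^c=h^c+\eta^{c^-},\qquad \Delta^c=J_0^2\,\mathbb Ev^c,\tag{2}$$

where $\eta$ is a centered Gaussian vector, independent of $h$, with $\mathbb E\eta^c\eta^d=J_0^2\,\mathbb Em^cm^d$. Define

$$B_{cd}=J_0^2\,\mathbb Ea^ca^d,\qquad G_{cd}=\mathbb Ev^cv^d+B_{cd}^2\,G_{c^-d^-},\qquad K_{cd}=B_{cd}\,G_{c^-d^-}.\tag{3}$$

Terms containing $B_{cd}$ are zero if either condition has time zero. Finally, take two independent typical units, labelled 1 and 2. On the set $\mathcal C$ of conditions with $t_0\le t<T$, define

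$$S_{cd}=J_0^2a_2^ca_2^dK_{cd}+\delta_{cd}\,\omega_c,\qquad \omega_c=\frac{v_1^{c^+}v_2^c}{\alpha_\nu J_0^2\,(a_1^{c^+})^2}.\tag{4}$$

The first term is due to hidden input and the second to finite sampling.

**Theorem 1.** *For every $J_0>0$ and every experiment as above,*

$$\lim_{N\to\infty}R_N=R:=\mathbb E\,\frac1{1+v_2^{\top}S^{-1}v_2},\qquad v_2=(v_2^c)_{c\in\mathcal C}.\tag{5}$$

*Estimators that use only the magnetizations and one-step delayed covariances of units 1 and 2 come arbitrarily close to $R$. No estimator does asymptotically better, even if it is told all the fields and all the couplings except those into unit 1.*

To state the consequences, put

$$a_0=A(0,J_0^2),\qquad g=J_0a_0,\qquad G_t=\sum_{k=0}^tg^{4k},\qquad R_0=1-\frac1{G_{t_0}} .$$

Integration by parts gives $g=\int Dx\,x\tanh(J_0x)<\sqrt{2/\pi}$. Thus $R_0$ increases to $g^4$ as $t_0\to\infty$, and $R_0\sim J_0^4$ as $J_0\to0$. We measure the total stimulation by the *dose*

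$$\tau=\sum_\nu\alpha_\nu\sum_{t=1}^T\mathbb E\,h^\nu(t)^4 .$$

**Theorem 2.** *Take $T=t_0+1$ and two protocols with $\alpha_\nu=\alpha$. The first has no field. The second has the same field $h$, $0<|h|\le1$, on every unit at time $t_0$ only, so that $\tau=\alpha h^4$. Then $R\le C/\tau$, where $C$ depends only on $J_0$. If $h\to0$ with $\tau>0$ fixed, then*

$$\frac1R\to\frac1{R_0}+\frac{g^2\chi^2}2\,\tau,\qquad \chi=-\frac{\partial_b^2A(0,J_0^2)}{a_0}-a_0^2>0 .\tag{6}$$

**Theorem 3.** *There is a constant $C$, depending only on $J_0$, such that every experiment as above satisfies*

$$\frac1R\le\frac1{R_0}+C\tau .$$

In this regime, then, no treatment of undriven data goes below $R_0$. One uniform pulse removes the floor, with the optimal dependence on the dose up to a constant.

We first derive the hidden input term, then prove (5), and then evaluate it.

## 2 The hidden input term $K$

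We follow the two-site cavity approach of [13, 15], with error estimates. Brackets $\langle\cdot\rangle$ denote averages over the dynamics at fixed couplings and fields. In Sections 2 and 3, constants may depend on the experiment but not on $N$.

For a function $f$ of a spin trajectory, let $\nabla_{kt}f$ be its change when spin $k$ at time $t$ is flipped, and put $|\nabla f|^2=\sum_{k,t}(\nabla_{kt}f)^2$.

**Lemma 1.** *Run (1) for $T$ steps from the uniform law, with any deterministic fields and a coupling matrix $W$ of operator norm at most $\kappa$. The following hold with $C=C(\kappa,T)$.*

*(a) $\operatorname{Var}f\le C\langle|\nabla f|^2\rangle$.*

*(b) If $|\nabla f|\le\ell$ everywhere, then $\langle(f-\langle f\rangle)^4\rangle\le C\ell^4$.*

*(c) The covariance matrix between the states at any two times has operator norm at most $C$. Suppose the field at each step is changed by a vector of norm at most $\kappa$, which may depend on the previous state. Then the mean vectors change by at most $C$ in Euclidean norm, and the covariance matrices by at most $C$ in Frobenius norm.*

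*Proof.* Write $\langle\cdot\rangle_x$ for one step from the state $x$, with local fields $H_l$. The functions $\hat s_l=(s_l-\tanh H_l)\cosh H_l$ are independent, centered and of variance one. Changing $H$ to $H+d$ multiplies the law by

$$\prod_l(1+\varepsilon_l\hat s_l),\qquad \varepsilon_l=\frac{\sinh d_l}{\cosh(H_l+d_l)}=\frac{d_l}{\cosh H_l}+O(d_l^2),\tag{7}$$

uniformly in $H$ for bounded $d_l$.

Flipping $x_k$ corresponds to $d_l=-2W_{lk}x_k$. Call the resulting likelihood ratio $\Lambda_k$ and its coefficients $\varepsilon_{lk}$. The matrix $(W_{lk}^2)$ has row and column sums at most $\kappa^2$, so $\|\varepsilon\|\le C$. The Gram matrix of the functions $\Lambda_k-1$ has entries $\prod_l(1+\varepsilon_{lk}\varepsilon_{lk'})-1$. Expanding the product shows that it is dominated, as a quadratic form, by $\sum_{n\ge1}(\varepsilon^\top\varepsilon)^{\circ n}/n!$, where $\circ$ denotes entrywise powers. This matrix has norm at most $e^{\|\varepsilon\|^2}$. Hence

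$$\sum_k\langle(\Lambda_k-1)f\rangle_x^2\le C\operatorname{Var}_xf\le C\sum_l\langle(\nabla_lf)^2\rangle_x,\tag{8}$$

the last step being the Efron–Stein inequality for a product law.

Let $f_t$ be the conditional mean of $f$ given the trajectory up to time $t$, and put $x=\mathbf s(t)$. For $r<t$ we have $\nabla_{kr}f_t=\langle\nabla_{kr}f_{t+1}\rangle_x$, while

$$\nabla_{kt}f_t=\langle\Lambda_k\nabla_{kt}f_{t+1}\rangle_x+\langle(\Lambda_k-1)f_{t+1}\rangle_x .$$

Since $\langle\Lambda_k^2\rangle_x\le C$, (8) gives $|\nabla f_t|^2\le C\langle|\nabla f_{t+1}|^2\rangle_x$. Applying Efron–Stein to each martingale increment gives $\operatorname{Var}f\le\sum_t\langle|\nabla f_t|^2\rangle$. This proves (a).

For (b), center $f$ and apply (a) to $f^2$, using $|\nabla f^2|^2\le8f^2\ell^2+2\ell^4$.

For (c), linear functions in (a) give the operator norm bound. That bound and (a) show that $\delta\mathbf s(t)^\top U\delta\mathbf s(r)$ has variance at most $C\|U\|_F^2$, where $\delta\mathbf s=\mathbf s-\langle\mathbf s\rangle$. By (7), the likelihood ratio of the perturbed trajectory has bounded second moment. The mean of any $f$ therefore changes by at most $C(\operatorname{Var}f)^{1/2}$. Apply this to the linear and quadratic functions just considered. Recentering the covariance adds the outer product of two bounded vectors. ∎

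We use three standard Gaussian facts.

- $\|\mathbf J\|\le3J_0$ except with exponentially small probability. The exceptional event is negligible in all estimates below. When integrating over the observed rows of $\mathbf J$, we impose the bound only on the hidden rows.
- A centered quadratic form in $\mathcal N(0,J_0^2/N)$ variables, with matrix $U$, is $O(\|U\|_F/N)$ in every $L^p$, $p<\infty$.
- If $f$ has bounded derivatives and $\zeta\sim\mathcal N(0,Q)$, the derivative of $\mathbb Ef(\zeta)$ along a segment of covariance matrices with direction $\dot Q$ is $\frac12\sum\dot Q_{ij}\mathbb E\partial_i\partial_jf(\zeta)$. Thus $\mathbb Ef(\zeta)$ has Taylor expansions in $Q$ with uniform remainders, even at singular $Q$.

Fix a protocol. Write $\sigma$ for the hidden spins, and $w_k$ for the vector of couplings from the hidden units to the observed unit $k$. Clamp the observed units to a trajectory $y$ on the times $0,\dots,T$. The hidden spins then have means $\mu_y(t)$ and covariance matrices $\Sigma_y(t,r)$. These do not depend on the observed rows of $\mathbf J$. For $r\le t$, they depend on $y$ only up to time $t-1$.

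We drop the subscript when $y=0$, and call this the *isolated* hidden network. Lemma 1 gives

$$\|\Sigma_y\|\le C,\qquad|\mu_y-\mu|\le C,\qquad\|\Sigma_y-\Sigma\|_F\le C.\tag{9}$$

With indices $k\le P$ and $0\le t<T$, define

$$\Psi_y(b,Q)=2^{-P}\,\mathbb E_{\zeta\sim\mathcal N(0,Q)}\prod_{k,t}\frac{1+y_k(t+1)\tanh(b_{kt}+\zeta_{kt})}2,$$

$$b^y_{kt}=h_k(t+1)+\sum_{l\le P}J_{kl}y_l(t)+w_k\cdot\mu_y(t),\qquad Q^y_{kt,lr}=w_k^\top\Sigma_y(t,r)w_l .$$

Let $p(y)$ be the probability of $y$ in the full network. Order $N$ trials resolve $p(y)$ to precision $N^{-1/2}$. The next lemma shows that the hidden input is Gaussian to a finer precision. It is in the spirit of second-order results on randomly weighted sums [17].

**Lemma 2.** $\mathbb E\,|p(y)-\Psi_y(b^y,Q^y)|^2=O(N^{-3/2})$.

*Proof.* Condition on everything except the $w_k$. Let $\lambda$ be the law of the clamped hidden trajectory, and $\lambda'$ the Gaussian law with the same mean and covariance. Let $F(\sigma)$ be $2^{-P}$ times the product of the transition probabilities (1) of the observed units along $y$. It is defined for all real $\sigma$, and

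$$p(y)=\int F\,d\lambda,\qquad\Psi_y(b^y,Q^y)=\int F\,d\lambda'.$$

The mean squared difference is the integral of $\mathbb E_wF(\sigma)F(\sigma')$ against $(\lambda-\lambda')^{\otimes2}$. The integrand is a Gaussian expectation whose covariance is determined by the overlaps $\sigma(t)\cdot\sigma(r)/N$, $\sigma(t)\cdot\sigma'(r)/N$ and $\sigma'(t)\cdot\sigma'(r)/N$. Their means are the same under all four product measures.

Expand to second order about these means. The Taylor polynomial has total degree at most four in $(\sigma,\sigma')$. Each monomial therefore has degree at most two in one of the arguments, and integrates to zero.

The remainder is bounded by a constant times the cube of the overlap fluctuations. These have fourth moments $O(N^{-2})$: use Lemma 1(b) under $\lambda$, and the bounded covariance under $\lambda'$. For a mixed overlap, first condition on $\sigma'$. The remainder thus contributes $O(N^{-3/2})$. ∎

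We now expand $\Psi_y$ around

$$b^0_{kt}=h_k(t+1)+w_k\cdot\mu(t),\qquad Q^0_{kt,lr}=\delta_{kl}\,\frac{J_0^2}N\operatorname{tr}\Sigma(t,r).$$

From here on, $m_k,a_k,v_k$ for an observed unit are defined by (2) with $w_k\cdot\mu$ in place of $\eta$. Put

$$q(y)=\prod_{k,t}\frac{1+y_k(t)m_k(t)}2,\qquad\delta y_k=y_k-m_k,\qquad\varphi_k=\frac{a_k}{v_k}\,\delta y_k .$$

**Lemma 3.** *(a) The law of the observed units satisfies $p(y)-q(y)\to0$ in probability. For $t\ge r$, the covariance $C_{12}(t,r)$ of $s_1(t)$ and $s_2(r)$ satisfies, in $L^2$,*

$$C_{12}(t,r)=a_1(t)\Big[1_{t=r+1}\,v_2(r)J_{12}+a_2(r)\,w_1^\top\Sigma(t-1,r-1)w_2\Big]+1_{t\ge r+2}\,\Theta+o(N^{-1/2}).\tag{10}$$

*Here $\Theta$ is $O(N^{-1/2})$ in every $L^p$, does not involve $J_{12}$ or $J_{21}$, and depends on $w_2$ only through the products $w_2\cdot\mu$.*

*(b) For $c=(\nu,t)$ and $d=(\nu',t')$, in probability,*

$$\frac{\mu^c\cdot\mu^d}N\to\mathbb Em^cm^d,\qquad\frac{\operatorname{tr}\Sigma^\nu(t,r)}N\to\delta_{tr}\,\mathbb Ev^c .$$

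*If $t-r\in\{0,1\}$, then also*

$$\frac1N\operatorname{tr}\big[\Sigma^\nu(t,r)^\top\Sigma^{\nu'}(t',r')\big]\to\begin{cases}G_{cd}&t-r=t'-r'=0,\\K_{cd}&t-r=t'-r'=1,\\0&t-r\ne t'-r'.\end{cases}\tag{11}$$

*Proof.* We use induction on the largest time, for all networks with $N$ minus a fixed number of units and coupling variance $J_0^2/N$. Both the full and the isolated network are of this kind. At time zero there is nothing to prove. Assume (b) up to time $T-1$.

*Proof of (a) up to time $T$.* By (9), $b^y-b^0$ and $Q^y-Q^0$ are $O(N^{-1/2})$ in every $L^p$. By induction, $Q^0$ tends to the diagonal matrix with entries $\Delta(t)$, at which $\Psi_y(b^0,\cdot)=q(y)$. Write $\partial_{kt}$ for the derivative in $b^0_{kt}$. Lemma 2 and Taylor's formula give, in $L^2$,

$$p(y)=\Psi_y(b^0,Q^0)+\sum(b^y-b^0)_{kt}\,\partial_{kt}q+\tfrac12\sum(Q^y-Q^0)_{kt,lr}\,\partial_{kt}\partial_{lr}q+o(N^{-1/2}).\tag{12}$$

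In particular $p-q\to0$. Direct differentiation gives $\partial_{kt}q=q\,\varphi_k(t+1)$. A mixed second derivative produces two such factors, and $\partial_{kt}^2q$ is a multiple of $q\,\delta y_k(t+1)$.

The first term of (12) is a product law over units, so it has no cross-covariance. Up to $o(N^{-1/2})$, we therefore obtain $C_{12}(t,r)$ by summing the correction terms against $\delta y_1(t)\delta y_2(r)$. Under $q$ all spins are independent, and there are three kinds of terms.

1. The terms $J_{kl}y_l(u)\varphi_k(u+1)$ contribute only when $(k,u+1)=(1,t)$ and $(l,u)=(2,r)$. This gives the term with $J_{12}$.
2. In the second-derivative terms with $k\ne l$, (9) lets us replace $\Sigma_y$ by $\Sigma$ at a cost $O(1/N)$. The two factors $\varphi$ must then match $(1,t)$ and $(2,r)$. This gives the bilinear term.
3. Every remaining term is $\delta y_k(u+1)$ times a function of $y_k(u)$ and of spins at times at most $u-1$. It contributes only if $(k,u+1)=(1,t)$ and $r\le t-2$. These terms form $\Theta$. They involve $w_2$ only through $q$.

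This proves (10).

*Proof of (b) up to time $T$.* Take $P=2$. Let $U$ be one of the statistics in (b) for the full network, and $U'$ the same statistic for the isolated network. Apply Lemma 1(c) to the deletion of the couplings from observed to hidden units. It gives $U-U'\to0$ in probability.

Up to factors tending to one, $U$ is the average over relabellings of the units of a variable $X$. For the three statistics, $X$ is respectively

$$\langle s_1^c\rangle\langle s_1^d\rangle,\qquad C_{11}^\nu(t,r),\qquad C^\nu_{11}(t,r)C^{\nu'}_{11}(t',r')+N\,C^\nu_{12}(t,r)C^{\nu'}_{12}(t',r').$$

By (10), $X$ is uniformly integrable. Let $\mathcal B$ consist of the couplings and fields of the isolated network. Suppose that $\mathbb E[X\mid\mathcal B]\to u$ in probability, for a constant $u$. Exchangeability then gives

$$\mathbb E[(U-u)\tanh(U-u)]=\mathbb E[(X-u)\tanh(U'-u)]+o(1)\to0,$$

so $U\to u$. It remains to compute the conditional means.

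Given $\mathcal B$, the variables $(m_k,a_k,v_k)$ are independent for $k=1,2$, and by induction they converge in law to those of (2). This settles the first two statistics.

For the third, let $w_k^\perp$ be the component of $w_k$ orthogonal to all the $\mu^c$. Replacing $w_k$ by $w_k^\perp$ in the bilinear term of (10) costs $O(1/N)$. Given $\mathcal B$, the variables $J_{12},J_{21},w_1^\perp,w_2^\perp$ are independent of each other and of the $(m_k,a_k,v_k)$.

Because $t-r\le1$, the first covariance has no $\Theta$ term. Its leading part is odd in $(J_{12},w_2^\perp)$, and also in $(J_{12},w_1^\perp)$. Its product with a $\Theta$ term of the second covariance therefore has mean zero, whichever of $t',r'$ is larger. Put $e=(\nu,r)$ and $f=(\nu',r')$. The remaining Gaussian second moments give

$$u=1_{t=r,\,t'=r'}\,\mathbb Ev^cv^d+1_{t=r+1,\,t'=r'+1}\,B_{cd}\,\mathbb Ev^ev^f+B_{cd}B_{ef}\,u^-,$$

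where $u^-$ is the limit with all four times lowered by one. For unequal lags this is zero. For lag zero it is the recursion for $G$. For lag one it equals $B_{cd}(\mathbb Ev^ev^f+B_{ef}K_{ef})=B_{cd}G_{ef}=K_{cd}$. ∎

As a limit of Gram matrices, $K$ is positive semidefinite. Hence $S$ is invertible.

## 3 The smallest error $R$

We now prove Theorem 1. Put $\theta_0=\sqrt NJ_{12}/J_0$, and $\Sigma^c=\Sigma^\nu(t,t-1)$ for $c=(\nu,t)$.

**The upper bound.** For $c\in\mathcal C$, let $\hat D^c$ be the empirical covariance of $s_1(t+1)$ and $s_2(t)$ over the trials of protocol $\nu$. The empirical magnetizations estimate $m_1,m_2$ consistently. Since $M(\cdot,\Delta)$ is strictly increasing, they also give consistent estimates of the gains and of $S$. By (10),

$$Y_c:=\frac{\sqrt N\,\hat D^c}{J_0\,\hat a_1^{c^+}}=v_2^c\,\theta_0+a_2^c\,\gamma_c+n_c+o_P(1),\qquad\gamma_c=\frac{\sqrt N}{J_0}\,w_1^\perp\cdot\Sigma^cw_2,\tag{13}$$

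where $n_c$ is the sampling error.

Given the couplings and fields, the central limit theorem and $p-q\to0$ show that the $n_c$ are asymptotically independent $\mathcal N(0,\omega_c)$ variables. Given all the disorder except $w_1^\perp$, the vector $\gamma$ is centered Gaussian, and its covariance tends to $J_0^2K$ by (11). In the limit, given the mean field variables, $Y$ is therefore $v_2\theta_0$ plus independent $\mathcal N(0,S)$ noise.

In this limit the estimator $v_2^\top S^{-1}Y/(1+v_2^\top S^{-1}v_2)$ has mean squared error $R$. Use estimated coefficients and clip the result to $[-n,n]$. Letting $N\to\infty$ and then $n\to\infty$ gives $\limsup R_N\le R$.

**The lower bound.** We bound the loss $\min\{(\hat\theta_0-\theta_0)^2,n\}$ for an arbitrary estimator, and let $n\to\infty$ at the end. This loss is bounded, so changes of $o(1)$ in total variation do not matter. The plan is to reveal all but finitely many Gaussian coordinates of the first row of $\mathbf J$.

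*Step 1: removing the mean input.* Let $O=(\mathbb Em^cm^d)$, over the conditions with $t<T$, and let $O^+$ be its pseudoinverse. Put

$$z=\frac1N\sum_c(O^+m_2)_c\,\mu^c .$$

The limiting vector $m$ lies almost surely in the range of $O$. Lemma 3(b) and (9) therefore give

$$|z|=O(N^{-1/2}),\qquad z\cdot\mu_y^c=m_2^c+o_P(1).\tag{14}$$

The vector $z$ does not depend on the first row. Shifting $w_1$ by $J_{12}z$ changes its conditional law by at most $C\sqrt N|J_{12}||z|=o_P(1)$ in total variation. We may thus assume that $w_1=\tilde w-J_{12}z$, where $\tilde w$ has the original Gaussian law and is independent of the other couplings and the fields.

*Step 2: the unrevealed coordinates.* Let $\Pi$ project onto the orthogonal complement of all the $\mu^c$ and $\mu_y^c$. There are boundedly many such vectors. By (11), the vectors $\Pi\Sigma^cw_2$, $c\in\mathcal C$, have Gram matrix tending to $J_0^2K$.

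Choose a maximal subfamily whose limiting Gram matrix is nonsingular, and orthonormalize it to obtain $e_1,\dots,e_j$. The coefficients of this orthonormalization converge to constants. Consequently,

$$e_i^\top\Sigma^cw_2\to F_{ci}\quad(c\in\mathcal C),\qquad FF^\top=J_0^2K,\tag{15}$$

for a constant matrix $F$. Moreover,

$$e_i^\top\Sigma_y(t,r)w_2=o_P(1)\quad(r\ne t-1),\qquad e_i^\top\Sigma_y(t,r)w=o_P(1)\quad(w=\tilde w,w_3,\dots,w_P).\tag{16}$$

The first estimate follows from (9), (11) and the concentration of quadratic forms. The second holds because $w$ is independent of $e_i$ and $\Sigma_y$.

Write

$$\tilde w=w^*+\frac{J_0}{\sqrt N}\sum_{i\ge1}\theta_ie_i,\qquad w^*\perp e_1,\dots,e_j .$$

Reveal $w^*$, all fields, and all couplings other than $J_{12}$ and $w_1$. Given this information, $\theta=(\theta_0,\dots,\theta_j)$ is a standard Gaussian vector. We now compute $m_1,a_1,v_1$ from $w^*$, which changes them by $o_P(1)$.

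*Step 3: the law of one trial.* Compare $(b^y,Q^y)$ with its value at $\theta=0$. By (14), $b^y_{1t}$ changes by $J_{12}\,\delta y_2(t)+o_P(N^{-1/2})$. By (16), the only entries of $Q^y$ that can change by more than $o_P(N^{-1/2})$ are $Q^y_{1t,2(t-1)}$ and their transposes. In these, $\Sigma_y$ may be replaced by $\Sigma$. Lemma 2 and Taylor's formula give

$$p(y)=p_*(y)+\frac{J_0}{\sqrt N}\,q(y)\sum_t\varphi_1(t+1)\frac{\delta y_2(t)}{v_2(t)}\,X_{(\nu,t)}+o_P(N^{-1/2}),$$

$$X_c=v_2^c\theta_0+a_2^c\sum_{i\ge1}\theta_i\,e_i^\top\Sigma^cw_2 .$$

Here $p_*$ is $\Psi_y(b^y,Q^y)$ at $\theta=0$. It is positive, depends only on revealed quantities, and equals $q+o_P(1)$. Its total mass is $1+o_P(N^{-1/2})$, so we may normalize it.

Sum over the unrecorded spins $y(t)$, $t<t_0$. The terms with $t<t_0$ vanish, because $\delta y_2(t)$ is centered under $q$. For the recorded part of a trial we obtain

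$$p/p_*=1+N^{-1/2}\big(\theta\cdot\ell(y)+o_P(1)\big).\tag{17}$$

The vector $\ell$ depends only on $y$ and revealed quantities. Centering it under $p_*$ changes it by $o_P(1)$, and the remainder in (17) is then exactly centered as well.

The functions $\varphi_1(t+1)\delta y_2(t)$ are orthogonal under $q$. By (15), the covariances of $\ell$, summed over protocols with weights $\alpha_\nu$, therefore equal $I+o_P(1)$, where

$$\theta^\top I\theta=\sum_{c\in\mathcal C}\frac1{\omega_c}\Big(v_2^c\theta_0+a_2^c\sum_{i\ge1}F_{ci}\theta_i\Big)^2.\tag{18}$$

*Step 4: the Gaussian limit.* We finish with the usual local asymptotic normality argument [18]. Let $\mathbb P_*$ be the law under which the trials are drawn from $p_*$, independently of $\theta$. Expanding the logarithm of (17) shows that the likelihood ratio of all the data is

$$\exp\big(\theta\cdot Z-\tfrac12\theta^\top I\theta+o_{\mathbb P_*}(1)\big),\qquad Z=N^{-1/2}\sum_{\text{trials}}\ell(y).$$

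Given the revealed information, $Z$ is asymptotically $\mathcal N(0,I)$ under $\mathbb P_*$. The likelihood ratios have mean one and converge in law to a variable of mean one, so they are uniformly integrable. Hence the event $\{|Z|\le n',\ \|I\|\le n'\}$ has probability close to one under the true law too, when $n'$ is large.

On this event, dropping the error in the exponent changes the likelihood ratio by $o(1)$ in $L^1(\mathbb P_*)$, since the result is dominated by $e^{n'|\theta|}$. The posterior of $\theta$ then becomes Gaussian with covariance $(1+I)^{-1}$.

By (18), this is the posterior covariance obtained by observing each $v_2^c\theta_0+a_2^c\sum_iF_{ci}\theta_i$ with independent noise of variance $\omega_c$. By (15), the posterior variance of $\theta_0$ is therefore $V=1/(1+v_2^\top S^{-1}v_2)$. A Gaussian's expected truncated squared distance from a point is smallest at its mean. The limiting loss is thus at least $\mathbb E\int Dx\,\min\{Vx^2,n\}$, which tends to $R$ as $n\to\infty$. This proves Theorem 1. ∎

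## 4 The non-systematic error under a pulse

We turn to Theorem 2. Write $a_h=A(h,J_0^2)$ and $v_h=1-M(h,J_0^2)^2$. Before time $t_0$ the two protocols coincide, and at time $t_0$ all units have the same gain. Hence $K_{cd}=J_0^2a^ca^dG_{t_0-1}$ has rank one. In the limit, (13) becomes

$$Y_0=\theta_0+\Gamma+n_0,\qquad\frac{Y_h}{v_h}=\theta_0+\rho\,\Gamma+\frac{n_h}{v_h},\qquad\rho=\frac{a_h^2}{a_0^2v_h}.\tag{19}$$

The same variable $\Gamma\sim\mathcal N(0,G_{t_0}-1)$ appears in both equations. It is the non-systematic error of [1], in units of $J_0/\sqrt N$. The pulse multiplies it by $\rho$ and leaves the direct term unchanged. If $\rho\ne1$, it cancels from

$$\hat J_{12}=\frac1{1-\rho}\Big(\frac{\hat D^h}{\hat a_1v_h}-\rho\,\frac{\hat D^0}{a_0}\Big),\tag{20}$$

where $\hat a_1$ is the estimated gain of unit 1 one step after the pulse.

We must show that $\rho\ne1$ at every coupling strength. The logistic distribution is a scale mixture of centered Gaussians [19], so $\tanh b=\mathbb E\operatorname{erf}(b/\sqrt{2\xi})$ for a positive random variable $\xi$. With $\lambda=(\xi+J_0^2)^{-1/2}$, this gives

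$$M(h,J_0^2)=\mathbb E\operatorname{erf}(\lambda h/\sqrt2),\qquad a_h=\sqrt{2/\pi}\;\mathbb E\,\lambda e^{-\lambda^2h^2/2}.\tag{21}$$

Comparing the Gaussian measure of a square with that of its circumscribed disc gives $\operatorname{erf}(x/\sqrt2)^2<1-e^{-x^2}$ for $x\ne0$. Therefore, for $h\ne0$,

$$\frac{a_h}{a_0}\le\mathbb Ee^{-\lambda^2h^2/2}<\mathbb E\sqrt{1-\operatorname{erf}(\lambda h/\sqrt2)^2}\le\sqrt{v_h}.$$

The first step holds because an increasing and a decreasing function of $\lambda$ have nonpositive covariance. The last is Jensen's inequality. Thus $\rho<1$.

Expanding (21) gives $1-\rho=\chi h^2+O(h^4)$, where

$$\chi=\frac{\mathbb E\lambda^3}{\mathbb E\lambda}-a_0^2\ge(\mathbb E\lambda)^2-a_0^2=\Big(\frac\pi2-1\Big)a_0^2 .$$

By continuity, $(1-\rho)/h^2$ is bounded below by a positive constant on $0<|h|\le1$.

We have $\omega_0=1/(\alpha g^2)$. After the pulse, unit 1 has gain $A(\eta,J_0^2v_h)\ge a_0e^{-2|\eta|}$, where $\eta$ is centered Gaussian with variance at most $J_0^2$. Hence $\mathbb E\omega_h\le C/\alpha$, with $C$ depending only on $J_0$. The optimal error in (19) is at most that of the unbiased combination, so

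$$R\le\frac{\mathbb E\omega_h/v_h^2+\rho^2\omega_0}{(1-\rho)^2}\le\frac C{\alpha h^4}.$$

Now let $h\to0$ with $\alpha h^4=\tau$. The observation $Y_0$ tends to $\theta_0+\Gamma$. Given this sum, $\Gamma$ has precision $1+1/(G_{t_0}-1)=1/R_0$. The observation $(Y_0-Y_h/v_h)/(1-\rho)$ tends to $\Gamma$ plus independent noise of variance $2/(g^2\chi^2\tau)$. The limiting covariance of the two observations is nonsingular, so the conditional variance converges. Adding the precisions gives (6), and proves Theorem 2. ∎

The estimator (20) does not involve $N$. Nor does $J_0$ have to be known. By (21), the mean response $M(h,J_0^2)$ is strictly monotone in $J_0$, so a pulse of known amplitude determines $J_0$ consistently.

Exact cancellation uses the uniformity of the pulse. Formula (5) also shows what happens when units differ in their sensitivity to it.

**Proposition 4.** *Let $h_1,h_2,\dots$ be a bounded sequence of distinct positive amplitudes. Let the sensitivities $u_k$ be i.i.d., bounded and almost surely nonzero. In protocol $l\le n$, apply the field $h_lu_k$ to unit $k$ at time $t_0$ only, with $T=t_0+1$ and $\alpha_l=\alpha$. Put $R^{(n)}=\lim_{\alpha\to\infty}R$. Then $R^{(n)}\to0$ as $n\to\infty$. If the law of $u$ has infinite support, then $R^{(n)}>0$ for every $n$.*

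*Proof.* Put $x(h)=v_h/a_h\ge1$. We use the identity

$$v^\top S^{-1}v=\sup_\beta\frac{(\beta\cdot v)^2}{\beta^\top S\beta}.\tag{22}$$

It gives $R^{(n)}=\mathbb E(1+\Omega_n)^{-1}$, where

$$\Omega_n=\sup_\beta\frac{\big(\sum_l\beta_l\,x(h_lu_2)\big)^2}{J_0^4G_{t_0-1}\,\mathbb E_u\big(\sum_l\beta_l\,a_{h_lu}\big)^2}$$

increases with $n$.

Suppose that $\Omega_n$ stays bounded for some value of $u_2$. The Riesz representation theorem then gives $f\in L^2$ such that $x(hu_2)=\mathbb E_u[f(u)a_{hu}]$ for every $h=h_l$. Both sides are real analytic in $h$, and the $h_l$ have an accumulation point, so equality holds for all real $h$. As $h\to\infty$ the right side tends to zero, while the left side is at least one. This contradiction shows that $\Omega_n\to\infty$.

For the last claim, suppose that $\sum_l\beta_la_{h_lu}$ vanishes on an infinite bounded set of $u$. It then vanishes identically. By (21), all even Taylor coefficients of $a_h$ are nonzero, so $\sum_l\beta_lh_l^{2k}=0$ for all $k\ge0$. This forces $\beta=0$. Hence $\Omega_n<\infty$. ∎

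## 5 The required dose $\tau$

We finally prove Theorem 3. In this section constants depend only on $J_0$. The idea is that weak fields change the relative weight of the direct and hidden terms only at second order.

Fix a protocol, and put $\epsilon_t=\mathbb Eh(t)^4$ and $\kappa_t=\mathbb Em(t)^2$. Set both to zero for $t\le0$. Let $\vartheta^2=\int Dx\,\tanh^2(J_0x)<1$.

If $h(t)$ were zero, $\kappa_t$ would be the mean of $\tanh(J_0x)\tanh(J_0x')$ over standard Gaussians with correlation $\kappa_{t-1}$. The Hermite expansion bounds this by $\vartheta^2\kappa_{t-1}$. Since $M$ is 1-Lipschitz in $b$,

$$\sqrt{\kappa_t}\le\epsilon_t^{1/4}+\vartheta\sqrt{\kappa_{t-1}}.$$

Young's convolution inequality gives $\sum_t\kappa_t^2\le C\sum_t\epsilon_t$.

The function $A/(1-M^2)$ lies in $(0,1]$, is even in $b$, and is smooth for $|b|\le1$ and $0\le\Delta\le J_0^2$. Hence $|a(t)/v(t)-a_0|\le C(b(t)^2+\kappa_{t-1})$. Also $\mathbb Eb(t)^4\le C(\epsilon_t+\kappa_{t-1}^2)$. Together these give

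$$\sum_{t\ge1}\mathbb E\Big(\frac{a(t)}{a_0v(t)}-1\Big)^2\le C\sum_t\epsilon_t.\tag{23}$$

Next we compare the hidden term with that of an undriven network. Add the zero protocol to the recursions (2) and (3), without adding it to $\mathcal C$. Call its conditions $o_r$, and put $o=o_{t_0}$. Then $G_{o_ro_r}=G_r$ and $g^2K_{oo}=G_{t_0}-1$.

For $c=(\nu,t)$ and $t\ge r\ge1$, the number $B_t=B_{co_r}$ equals $J_0^2a_0\,\mathbb EA(h(t),J_0^2)$, because $\operatorname{Var}\eta+\Delta=J_0^2$. By (21), $0\le g^2-B_t\le C\sqrt{\epsilon_t}$. The differences $\delta(t,r)=G_r-G_{co_r}$ satisfy $\delta(t,0)=\kappa_t$ and

$$\delta(t,r)=\kappa_t+(g^4-B_t^2)G_{r-1}+B_t^2\,\delta(t-1,r-1).$$

Since $g<1$, it follows that

$$0\le\delta(t,r)\le C\sum_{k\ge0}g^{4k}\big(\kappa_{t-k}+\sqrt{\epsilon_{t-k}}\big).$$

For $c\in\mathcal C$, put

$$k_c=\frac{K_{co}}{K_{oo}}=\frac{B_t}{g^2}\Big(1-\frac{\delta(t-1,t_0-1)}{G_{t_0-1}}\Big)\in[0,1].$$

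Another application of Young's inequality gives

$$\sum_{t_0\le t<T}(1-k_{(\nu,t)})^2\le C\sum_t\epsilon_t.\tag{24}$$

Because $K$ is positive semidefinite on $\mathcal C\cup\{o\}$, we have $K\succeq K_{oo}\,kk^\top$ on $\mathcal C$. With $\bar v^c=a_2^ck_c/a_0$, this yields

$$S\succeq(G_{t_0}-1)\,\bar v\bar v^\top+\operatorname{diag}(\omega).$$

Write $v_2=\bar v+(v_2-\bar v)$ in (22) and apply Cauchy–Schwarz:

$$1+v_2^\top S^{-1}v_2\le\frac1{R_0}+\sum_{c\in\mathcal C}\frac{(v_2^c-\bar v^c)^2}{\omega_c}\le\frac1{R_0}+J_0^2\sum_{c\in\mathcal C}\alpha_\nu\Big(1-\frac{k_ca_2^c}{a_0v_2^c}\Big)^2 .$$

The last step uses $a\le v\le1$. By (23) and (24), the final sum has expectation at most $C\tau$. Jensen's inequality in (5) now gives $R\ge(1/R_0+C\tau)^{-1}$. ∎

## 6 Discussion

For a fixed number of observed units and order $N$ trials, the question of Dunn and Battistin has two answers, according to whether the field is fitted or applied.

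Fitting a field to undriven data defines one more estimator, so by Theorem 3 it cannot bring the error below $R_0$. By the first equation of (19), a rescaled delayed covariance already reaches $R_0$ as $\alpha\to\infty$. At weak coupling $R_0\sim J_0^4$, so the residual error found in [1] is optimal to leading order. For a long unrecorded period $t_0$ and strong coupling, the floor approaches $4/\pi^2$.

An applied field can remove the floor at any coupling strength, and it need not address any unit individually. A direct connection is weighted by the variance of the sending unit. Common input is weighted by a product of two gains, and a uniform pulse changes the two weights by different factors. The difference is of second order in the amplitude, which is why the number of trials must grow as $N/h^4$.

All limits here take $N\to\infty$ first, with $T$, $t_0$ and the protocols fixed, although the constants in Theorems 2 and 3 are uniform in these. We have not treated a single stationary trajectory, which is what the simulations in [1] use. The upper bounds need only two units, and so hold for every observed fraction. The lower bounds are proved only for fixed $P$ and order $N$ trials. They do not exclude gains from observing a positive fraction of the network or from much longer recordings.
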